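# Sharp Entropy and Capacity Bounds for All Clebsch–Gordan Channels with One Vector Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Clebsch–Gordan channels are the extreme rotation-equivariant quantum channels between two spins. Their minimal output entropy is known in special families, but for three large spins even its growth rate has remained open. In this work, we determine it for every triple of spins and every Rényi order $p\in[1,\infty]$, up to an absolute additive constant. We determine the classical capacity, with entangled codewords allowed, to the same accuracy. There is a transition at $p=3$. When all three spins equal $L$, the minimal entropy is $\frac12\log L+O(1)$ for $p\le3$ and $\frac{p}{3(p-1)}\log L+O(1)$ for $p\ge3$. Coherent states are optimal up to a constant below the transition and not above it. We first expand the Clebsch–Gordan projector using $6j$ recoupling. The coefficients have a peak that obstructs the estimates. We then show that one vector coupling removes this peak at constant cost.

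## 1 Introduction

Noise with no preferred direction is described by an equivariant quantum channel. Let $V_j$ be the irreducible representation of $SU(2)$ with spin $j$ and dimension $d_j=2j+1$. A channel $\Phi$ from $V_c$ to $V_a$ is equivariant if

$$\Phi(g\rho g^{-1})=g\,\Phi(\rho)\,g^{-1}\qquad\text{for all } g\in SU(2).$$

The extreme channels of this kind embed $V_c$ in $V_a\otimes V_b$ and discard $V_b$ (Al Nuwairan, 2014). They are called Clebsch–Gordan (CG) channels. We ask how pure their outputs can be, and how much classical information they can carry. The second question concerns all tensor powers of the channel, since minimal output entropy is not additive in general (Hastings, 2009).

Exact results concern special triples. Lieb and Solovej (2014) showed that coherent states minimize the output entropy when $a=b+c$. Chang et al. (2021) studied channels of low rank.

Asymptotic results concern special limits. Aschieri et al. (2024) gave a semiclassical description for a large output representation. Brannan and Collins (2018) and Brannan et al. (2020) obtained asymptotically sharp bounds for the analogous channels of the quantum groups $O_N^+$ as $N\to\infty$, a limit that excludes $SU(2)$. When $a=b\to\infty$ with $c$ fixed, the problem becomes that of $L^q$ bounds for spherical harmonics, whose sharp exponents are due to Sogge (1986).

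None of these covers a nondegenerate triangle of three large spins. For $a=b=c=L$, the elementary lower bound $\log(\max_j d_j/d_c)$ is zero, while a coherent input has output entropy $\frac12\log L+O(1)$. To our knowledge, the true growth rate was not known.

In this paper, we close this gap for all triples. Two of our steps have parallels in the fast tensor product of Xie et al. (2026). They compute products of tensor-valued spherical signals by recoupling. They also repair the parity defect of scalar signals with a single spin-one coupling, which brings in the two adjacent degrees at constant cost. In their setting parity produces unwanted zeros. In ours it produces an unwanted peak, and a similar repair removes it. Our contributions are:

- The minimal output Rényi entropies of all CG channels, up to an absolute constant (Theorem 5.2).
- Their classical capacities, up to an absolute constant (Theorem 5.3).
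- The injective norm of every Wigner $3j$ tensor, and the norm of every Gaunt interaction, up to absolute factors (Corollary 5.4).

Section 2 defines the quantities involved. Section 3 recouples the CG projector, and Section 4 removes the peak and bounds the outputs. Section 5 gives matching inputs and the main theorems. Full proofs are in the appendices.

## 2 Analyzing Clebsch–Gordan Channels

Throughout, $a,b,c$ are nonnegative half-integers that satisfy the triangle inequalities and have an integer sum. **All constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute.**

**Definition 2.1 (CG channel).** Let $\iota:V_c\to V_a\otimes V_b$ be an equivariant isometry. The CG channel is $\Phi(\rho)=\operatorname{Tr}_{V_b}(\iota\rho\iota^\dagger)$.

**Definition 2.2 (Entropy and capacity).** Let $H_p(\rho)=\frac1{1-p}\log\operatorname{Tr}\rho^p$, with the usual limits at $p=1,\infty$. Let $H_p^{\min}(\Phi)$ be the minimum of $H_p(\Phi(\rho))$ over states $\rho$. We write $C(\Phi)$ for the classical capacity.

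The output representation is irreducible, so (Holevo, 2002)

$$C(\Phi)=\log d_a-\lim_{n\to\infty}\tfrac1nH_1^{\min}(\Phi^{\otimes n}).\tag{1}$$

**Definition 2.3 (Triangle parameters).** Set

$$X=b+c-a+1,\qquad Y=a+c-b+1,\qquad Z=a+b-c+1,$$

$$\Delta=\sqrt{XYZ(X+Y+Z)},\qquad D=\max\{d_a,d_b,d_c,\Delta^{2/3}\},$$

$$\sigma=\Delta/d_c^{3/2},\qquad S=\max\{1,\sigma\},\qquad \theta=d_c/D.$$

Here $\Delta$ is the area of the triangle with sides $d_a+1$, $d_b+1$, $d_c+1$.

For $\psi\in V_a\otimes V_b$, let $\|\psi\|_q$ be the $\ell^q$ norm of its Schmidt coefficients. The nonzero output eigenvalues of a pure input $w$ are the squared Schmidt coefficients of $\iota w$. In particular, they are unchanged by exchanging $a$ and $b$.

## 3 Recoupling the Projector

### 3.1 Multipole expansion

Let $P_J$ project $V_a\otimes V_b$ onto total spin $J$. The operators on $V_j$ decompose into spins $K=0,\dots,2j$. Choose Hermitian, Hilbert–Schmidt orthonormal bases $T^j_{Kq}$ of these components that transform by the same real matrices for every $j$. The operators

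$$Q_K=\sum_{q=-K}^{K}T^a_{Kq}\otimes T^b_{Kq},\qquad 0\le K<\min\{d_a,d_b\},$$

form an orthogonal basis of the invariant operators, with $\operatorname{Tr}Q_K^2=2K+1$. Hence

$$P_c=\sum_Kh_KQ_K,\qquad \sum_K(2K+1)h_K^2=d_c.\tag{2}$$

This is the recoupling in the generalized Gaunt formula of Xie et al. (2026), in the case where two spin-$c$ signals are contracted to a scalar. Their $9j$ symbol then reduces to a $6j$ symbol. With standard signs,

$$h_K=(-1)^{a+b+c}d_c\begin{Bmatrix}a&b&c\\ b&a&K\end{Bmatrix}.$$

**Lemma 3.1.**

1. $\|Q_K\|\le(2K+1)/\sqrt{d_ad_b}$, and $|h_K|\le d_c/\sqrt{d_ad_b}$.
2. If $E=\sum_Ke_KQ_K$, then $|\langle\psi,E\psi'\rangle|\le\max_K|e_K|\,\|\psi\|_1\|\psi'\|_1$.

*Proof.* Schur's lemma gives $\sum_q(T^j_{Kq})^2=(2K+1)/d_j$. Cauchy–Schwarz then bounds $Q_K$, and $(2K+1)h_K=\operatorname{Tr}P_cQ_K$ bounds $h_K$. For part 2, it suffices to treat unit product vectors. Use Cauchy–Schwarz and $\sum_{K,q}|\langle u,T^j_{Kq}u'\rangle|^2=1$ for unit $u,u'$. ∎

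### 3.2 The antipodal peak

To exploit Lemma 3.1, we would like the decay $h_K^2\lesssim d_c^2/((K+1)\Delta)$. This fails. When $a=b\to\infty$ with $K/d_a\to\sin(\varphi/2)$, the ratio $|h_K/h_0|$ tends to the absolute value of the degree-$c$ Legendre polynomial at $\cos\varphi$. It returns to $1$ at $\varphi=\pi$.

The cause is the antipodal parity of spherical harmonics, which is also what makes odd Gaunt coefficients vanish. Adjacent degrees have opposite parity, so a positive combination of the degrees $c-1,c,c+1$ can cancel the peak. This limit serves only as motivation. We now carry out the cancellation for arbitrary spins.

## 4 One Vector Coupling Is Enough

### 4.1 The vector majorant

Let $\mathbf A=(A_1,A_2,A_3)$ and $\mathbf B=(B_1,B_2,B_3)$ be the spin operators of $V_a$ and $V_b$. We couple an operator $M$ to the vector $\mathbf A$ and contract the vector index:

$$\mathcal LM=\sum_i[A_i,[A_i,M]]=2a(a+1)M-2\sum_iA_iMA_i.$$

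Then $\mathcal LQ_K=K(K+1)Q_K$. By the spin-one selection rule, $\mathcal LP_c$ involves only $P_{c-1},P_c,P_{c+1}$.

**Definition 4.1 (Vector majorant).** For $c>0$, define $\kappa>0$ and $F$ by

$$\kappa^2=\frac{\big((d_a+d_b)^2-4c(c+1)\big)\big(4c(c+1)-(d_a-d_b)^2\big)}{16c(c+1)},\qquad F=P_c-\kappa^{-2}\mathcal LP_c.$$

The factors in the numerator equal $(2Z-1)(d_a+d_b+d_c)+1$ and $(2X-1)(2Y-1)-1$. Hence

$$\kappa\asymp\Delta/d_c=\sigma\sqrt{d_c}.\tag{3}$$

**Theorem 4.2.** Let $c>0$, and write $F=\sum_JF(J)P_J=\sum_Kf_KQ_K$. Then:

1. $F\ge\frac12P_c$, and $d_JF(J)\asymp d_c$ whenever $F(J)\ne0$.
2. For every $K$,
$$f_K^2\lesssim\frac{d_c}{(K+1)\kappa}\asymp\frac{d_c^2}{(K+1)\Delta}.$$

*Proof sketch.* We have $f_K=(1-K(K+1)/\kappa^2)h_K$, and $\kappa$ is the turning point of the recurrence for $h_K$. Below it, an exact quadratic identity bounds $h_K$ by an average of earlier terms. Above it, $|h_K|$ decreases. Both bounds deteriorate near $\kappa$, where the new factor is small. See Appendix B.1.

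### 4.2 Bounds on the output

**Theorem 4.3.** For every state $\rho$,

$$\operatorname{Tr}\Phi(\rho)^3\lesssim S^{-2},\qquad \|\Phi(\rho)\|\lesssim\theta.$$

*Proof sketch.* We split $F$ into a part with small operator norm and a part with small multipole coefficients, following Tomas (1975). To avoid a logarithmic loss, we adapt the endpoint arguments of Keel and Tao (1998) and Bak and Seeger (2011) to Schmidt coefficients. See Appendix B.2.

**Theorem 4.4.** There is an absolute constant $C_0$ such that, for every $n$ and every state $\rho$ on $V_c^{\otimes n}$,

$$\operatorname{Tr}\Phi^{\otimes n}(\rho)^2\le(C_0/S)^n.$$

*Proof sketch.* The Choi matrix of $\Phi$ is itself a multiple of a CG projector. We replace it by its vector majorant and bound the purity by an operator norm on two copies of the input. Such norms are multiplicative, a device also used by Fukuda and Nechita (2015). See Appendix B.3.

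## 5 Entropies and Capacity

### 5.1 Matching inputs

**Proposition 5.1.**

1. The output of the coherent state $|c,c\rangle$ has $H_p=\log S+O(1)$ for all $p\in[1,\infty]$.
2. Some pure input has an output with $\gtrsim S^{-2}\theta^{-3}$ eigenvalues that are each $\gtrsim\theta$.

*Proof sketch.* The coherent output is a beta-binomial distribution. For part 2, the input $|c,a-b\rangle$ works when $Z\gtrsim XY$. Otherwise we take a product of two squeezed spin states (Kitagawa and Ueda, 1993) and rotate one factor until the total spin has crossed $c$. See Appendix B.4.

### 5.2 Main results

**Theorem 5.2 (Minimal output entropy).** Uniformly in $a,b,c$ and $p$,

$$H_p^{\min}(\Phi)=O(1)+\begin{cases}\log S,&1\le p\le3,\\[2mm] \dfrac{2\log S+(p-3)\log(1/\theta)}{p-1},&3\le p\le\infty.\end{cases}$$

*Proof.* For $p\le3$, use $H_p\ge H_3$, Theorem 4.3 and Proposition 5.1(1).

For $p\ge3$, every output $\eta$ satisfies

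$$\operatorname{Tr}\eta^p\le\|\eta\|^{p-3}\operatorname{Tr}\eta^3\le e^{O(p)}S^{-2}\theta^{p-3}.$$

The output in Proposition 5.1(2) satisfies the reverse bound with $e^{-O(p)}$. Take logarithms and divide by $p-1$. The case $p=\infty$ follows in the limit. ∎

**Theorem 5.3 (Classical capacity).** Uniformly in $a,b,c$,

$$C(\Phi)=\log(d_a/S)+O(1).$$

Entangled codewords improve the rate by at most an absolute constant.

*Proof.* Theorem 4.4 and $H_1\ge H_2$ give $H_1^{\min}(\Phi^{\otimes n})\ge n\log(S/C_0)$. A product of coherent states has output entropy $n(\log S+O(1))$. Now apply (1). The rate for product codewords is the $n=1$ term of (1). ∎

**Table 1.** Values up to $O(1)$, for integers $L,\ell\ge1$.

| Spins $(a,b,c)$ | $H_1^{\min}$ | $H_\infty^{\min}$ | Capacity |
|---|---|---|---|
| $(L,L,L)$ | $\frac12\log L$ | $\frac13\log L$ | $\frac12\log L$ |
| $(L,L,\ell)$, $\sqrt L\le\ell\le L$ | $\log(L/\sqrt\ell)$ | $\frac13\log(L^2/\ell)$ | $\frac12\log\ell$ |
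| $(L,L,\ell)$, $\ell\le\sqrt L$ | $\log(L/\sqrt\ell)$ | $\log(L/\ell)$ | $\frac12\log\ell$ |
| $a=b+c$ | $\log(d_a/d_c)$ | $\log(d_a/d_c)$ | $\log d_c$ |

The last row is the Lieb–Solovej family. In the first row, coherent states miss the optimum by $\frac{p-3}{6(p-1)}\log L+O(1)$ when $p>3$.

### 5.3 Norms of tensor product interactions

**Corollary 5.4.**

1. The maximum of $\|P_c(u\otimes v)\|^2$ over unit $u,v$ is $\asymp\theta$. Equivalently, the unit invariant tensor in $V_a\otimes V_b\otimes V_c$ has injective norm $\asymp D^{-1/2}$.
2. Let $a,b,c$ be integers with even sum, and let $\Pi_c$ project $L^2(S^2)$ onto degree $c$. Over complex spherical harmonics $f,g$ of degrees $a,b$ and unit norm,
$$\max\|\Pi_c(fg)\|_{L^2}^2\asymp\frac{d_ad_bd_c}{\Delta D}.$$

*Proof.* The maximum in part 1 is the largest possible output eigenvalue. It is also $d_c$ times the squared injective norm.

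For part 2, Gaunt's formula gives

$$\|\Pi_c(fg)\|^2=\frac{d_ad_b}{4\pi}\begin{pmatrix}a&b&c\\0&0&0\end{pmatrix}^2\|P_c(f\otimes g)\|^2.$$

With $\beta(k)=\binom{k}{k/2}\asymp2^k/\sqrt{k+1}$, the squared $3j$ symbol is

$$\frac{\beta(X-1)\beta(Y-1)\beta(Z-1)}{(a+b+c+1)\,\beta(a+b+c)}\asymp\frac1\Delta.\qquad∎$$

For $a=b=c=L$, the norm in part 2 is $\asymp L^{-1/6}$. The same exponent occurs for trilinear oscillatory integrals (Xiao, 2017). Every path of the signal products of Xie et al. (2026) is an explicit scalar times a CG projection, so part 1 also gives the norms of their odd interactions.

## 6 Limitations

We do not determine the additive constants or the exact minimizers. The theorems therefore say little about very small spins. For tensor powers we obtain sharp bounds only for $1\le p\le2$, which suffices for the capacity. We treat the extreme equivariant channels and not their mixtures.

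## 7 Conclusion

We determined the minimal output entropies and the classical capacity of every CG channel up to an absolute constant. The answer depends on the dimensions and on the area of the spin triangle. The main step was to replace one CG projector by a positive combination of three adjacent ones, obtained from a single vector coupling. It remains to find the limiting constants, and to see whether coupling to the adjoint representation does the same for groups of higher rank.

## References

- Al Nuwairan, M. The extreme points of SU(2)-irreducibly covariant channels. *Int. J. Math.* 25, 2014.
- Aschieri, T., Ruba, B., Solovej, J. P. SU(2)-equivariant quantum channels: semiclassical analysis. arXiv:2404.04133, 2024.
- Bak, J.-G., Seeger, A. Extensions of the Stein–Tomas theorem. *Math. Res. Lett.* 18, 2011.
- Bobkov, S., Marsiglietti, A., Melbourne, J. Concentration functions and entropy bounds for discrete log-concave distributions. *Combin. Probab. Comput.* 31, 2022.
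- Brannan, M., Collins, B. Highly entangled, non-random subspaces of tensor products from quantum groups. *Commun. Math. Phys.* 358, 2018.
- Brannan, M., Collins, B., Lee, H. H., Youn, S.-G. Temperley–Lieb quantum channels. *Commun. Math. Phys.* 376, 2020.
- Chang, E., Kim, J., Kwak, H., Lee, H. H., Youn, S.-G. Irreducibly SU(2)-covariant quantum channels of low rank. arXiv:2105.00709, 2021.
- Fukuda, M., Nechita, I. Additivity rates and PPT property for random quantum channels. *Ann. Math. Blaise Pascal* 22, 2015.
- Hastings, M. B. Superadditivity of communication capacity using entangled inputs. *Nature Phys.* 5, 2009.
- Holevo, A. S. Remarks on the classical capacity of quantum channel. arXiv:quant-ph/0212025, 2002.
- Keel, M., Tao, T. Endpoint Strichartz estimates. *Amer. J. Math.* 120, 1998.
- Kitagawa, M., Ueda, M. Squeezed spin states. *Phys. Rev. A* 47, 1993.
- Lieb, E. H., Solovej, J. P. Proof of an entropy conjecture for Bloch coherent spin states and its generalizations. *Acta Math.* 212, 2014.
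- Schulten, K., Gordon, R. G. Exact recursive evaluation of 3j- and 6j-coefficients for quantum-mechanical coupling of angular momenta. *J. Math. Phys.* 16, 1975.
- Sogge, C. D. Oscillatory integrals and spherical harmonics. *Duke Math. J.* 53, 1986.
- Tomas, P. A. A restriction theorem for the Fourier transform. *Bull. Amer. Math. Soc.* 81, 1975.
- Varshalovich, D. A., Moskalev, A. N., Khersonskii, V. K. *Quantum Theory of Angular Momentum.* World Scientific, 1988.
- Xiao, L. Sharp estimates for trilinear oscillatory integrals and an algorithm of two-dimensional resolution of singularities. *Rev. Mat. Iberoam.* 33, 2017.
- Xie, Y., Daigavane, A., Kotak, M., Smidt, T. Asymptotically fast Clebsch-Gordan tensor products with vector spherical harmonics. arXiv:2602.21466, 2026.

## Appendix A: Notation and Standard Identities

Write $(x,y,z)=(X-1,Y-1,Z-1)$ and $W=\min\{X,Z\}$. If $a\ge b$, then $X\le Y$ and

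$$d_c\asymp Y,\qquad d_b\asymp X+Z,\qquad d_a\asymp Y+Z,\qquad \Delta^2\asymp XYZ\,d_a.\tag{4}$$

We use three classical identities (Varshalovich et al., 1988; Schulten and Gordon, 1975).

**The $6j$ recurrence.** Put $n_0=\min\{d_a,d_b\}$ and

$$\gamma_K=\sqrt{(d_a^2-K^2)(d_b^2-K^2)},\qquad \tau_K=K^2+2c(c+1)-\tfrac12(d_a^2+d_b^2).$$

Set $h_K=0$ outside $0\le K<n_0$. For $K$ in this range,

$$(K+1)(\gamma_{K+1}h_{K+1}-\tau_{K+1}h_K)+K(\gamma_Kh_{K-1}-\tau_Kh_K)=0.\tag{5}$$

Expanding the squares gives, for $c>0$,

$$\gamma_K^2-\tau_K^2=4c(c+1)(\kappa^2-K^2).\tag{6}$$

**Matrix elements of a vector.** We have $P_JA_iP_{J'}=0$ if $|J-J'|>1$. For $|a-b|<J\le a+b$,

$$2\sum_i\|P_JA_iP_{J-1}\|_{\rm HS}^2=w_J:=\frac{(J^2-(a-b)^2)((a+b+1)^2-J^2)}{2J}.\tag{7}$$

Set $w_J=0$ for other $J$. For a Hermitian invariant operator $G=\sum G(J)P_J$, it follows that

$$\operatorname{Tr}G\mathcal LG=\sum_Jw_J\,(G(J)-G(J-1))^2,\tag{8}$$

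$$d_J(\mathcal LG)(J)=w_J\big(G(J)-G(J-1)\big)+w_{J+1}\big(G(J)-G(J+1)\big).\tag{9}$$

**Racah's formula.** We need two special cases, both for $0\le k\le z$. The first is

$$\langle a,a-k;\,b,c-a+k\mid c,c\rangle^2\ \propto\ \binom{x+k}{x}\binom{y+z-k}{y}.\tag{10}$$

The second is

$$\langle a,a-k;\,b,k-b\mid c,a-b\rangle^2=\frac{d_c}{x+y+z+1}\prod_{i=1}^{y}\frac{z-k+i}{z+i}\prod_{i=1}^{x}\frac{z-k+i}{z+y+i}\,\Big(\sum_{i\ge0}(-1)^it_i\Big)^2,\tag{11}$$

where $t_0=1$ and $t_{i+1}=t_i\,\dfrac{(k-i)(x-i)(y-i)}{(i+1)^2(z-k+i+1)}$.

## Appendix B: Proofs

### B.1 Proof of Theorem 4.2

Assume $c>0$. Let $m(R)=\sum_{K<R}(2K+1)h_K^2$.

**Lemma B.1.** For every integer $R\ge1$, $m(R)\lesssim d_cR/\kappa$.

*Proof.* By symmetry, assume $a\ge b$. If $R\ge\kappa$, use (2). By Lemma 3.1, (3) and (4),

$$h_K^2\le d_c^2/(d_ad_b)\asymp d_cW/\kappa^2.$$

Thus $m(R)\lesssim R^2d_cW/\kappa^2$, which suffices if $R\le4\kappa/W$.

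In the remaining case, $N=\lceil\kappa/R\rceil$ satisfies $N\le2\kappa/R<W/2$. The spins $c,\dots,c+N$ therefore occur in $V_a\otimes V_b$. By (7), $w_J\gtrsim\Delta^2/d_c\asymp d_c\kappa^2$ for $c<J\le c+N$.

Put $G=\sum_{K<R}h_KQ_K$ and $m=m(R)$. Then

$$\operatorname{Tr}G^2=m,\qquad d_cG(c)=\operatorname{Tr}GP_c=m,\qquad \operatorname{Tr}G\mathcal LG\le R^2m.$$

Some $J\in\{c,\dots,c+N\}$ has $G(J)^2\le m/(Nd_c)$. By (8) and Cauchy–Schwarz, $(G(c)-G(J))^2\lesssim NR^2m/(d_c\kappa^2)$. Therefore

$$\frac{m^2}{d_c^2}\lesssim\frac m{d_c}\Big(\frac1N+\frac{NR^2}{\kappa^2}\Big)\lesssim\frac m{d_c}\cdot\frac R\kappa.\qquad∎$$

**Lemma B.2.**

1. $w_c+w_{c+1}=d_c(\kappa^2-1)/2$. In particular, $\kappa\ge1$.
2. $(1-K^2/\kappa^2)h_K^2\le m(K)/K^2$ for $K\ge1$.
3. $|h_{K-1}|\ge|h_K|$ for $K\ge\kappa$.

*Proof.* For $0\le K\le n_0$, define $E_K=\gamma_K^2(h_K^2+h_{K-1}^2)-2\gamma_K\tau_Kh_Kh_{K-1}$. Completing the square in two ways,

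$$\begin{aligned}E_K&=(\gamma_Kh_{K-1}-\tau_Kh_K)^2+(\gamma_K^2-\tau_K^2)h_K^2\\&=(\gamma_Kh_K-\tau_Kh_{K-1})^2+(\gamma_K^2-\tau_K^2)h_{K-1}^2.\end{aligned}$$

In $(K+1)^2E_{K+1}-K^2E_K$, use the second form for $E_{K+1}$ and the first for $E_K$. The squares cancel by (5). Applying (6) and summing gives

$$K^2E_K=4c(c+1)\sum_{k<K}(2k+1)h_k^2\,\big(\kappa^2-1-2k(k+1)\big).\tag{12}$$

At $K=n_0$ the left side vanishes, because $\gamma_{n_0}=0$. So $\operatorname{Tr}P_c\mathcal LP_c=d_c(\kappa^2-1)/2$, and (8) gives part 1.

The left side of (12) is at least $4c(c+1)K^2(\kappa^2-K^2)h_K^2$. The right side is at most $4c(c+1)\kappa^2m(K)$. This gives part 2.

For real $k\in[\kappa,n_0)$, (6) gives $|\tau_k|\ge\gamma_k>0$, so $\tau_k$ has constant sign there. For integers $\kappa\le K<n_0$, (5) therefore yields

$$K\gamma_K|h_{K-1}|\ge\big(K\gamma_K+(K+1)\gamma_{K+1}\big)|h_K|-(K+1)\gamma_{K+1}|h_{K+1}|.$$

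Part 3 follows by downward induction from $h_{n_0}=0$. ∎

*Proof of Theorem 4.2.* By (9) and Lemma B.2(1), the only possible nonzero values of $F$ are

$$F(c)=\frac{1+\kappa^{-2}}2,\qquad F(c+1)=\frac{w_{c+1}}{d_{c+1}\kappa^2},\qquad F(c-1)=\frac{w_c}{d_{c-1}\kappa^2}.$$

Here

$$w_{c+1}=\frac{XYz\,(a+b+c+2)}{2c+2},\qquad w_c=\frac{xyZ\,(a+b+c+1)}{2c}.$$

Each is either zero or $\asymp d_c\kappa^2$. This proves part 1. It also gives

$$\sum_K(2K+1)f_K^2=\operatorname{Tr}F^2\lesssim d_c.\tag{13}$$

For part 2, recall that $f_K=(1-K(K+1)/\kappa^2)h_K$.

*Case 1: $K=0$.* We have $f_0^2=m(1)\lesssim d_c/\kappa$.

*Case 2: $1\le K<\kappa$.* By Lemmas B.1 and B.2(2), and by (2),

$$f_K^2\le\Big(1-\frac{K^2}{\kappa^2}\Big)^2h_K^2+\frac{K^2}{\kappa^4}h_K^2\le\frac{m(K)}{K^2}+\frac{d_c}{(2K+1)\kappa^2}\lesssim\frac{d_c}{K\kappa}.$$

*Case 3: $\kappa\le K\le4\kappa$.* Restrict the sum in (2) to $\lceil\kappa\rceil-1\le k\le K$. Lemma B.2(3) then gives $((K+1)^2-\kappa^2)h_K^2\le d_c$. Hence $f_K^2\lesssim d_c/\kappa^2$.

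*Case 4: $K>4\kappa$.* For $K/2\le k\le K$, we have $k(k+1)-\kappa^2\asymp K^2$ and $|h_k|\ge|h_K|$. So $|f_k|\gtrsim|f_K|$, and (13) gives $f_K^2\lesssim d_c/K^2$.

In every case $f_K^2\lesssim d_c/((K+1)\kappa)$. ∎

### B.2 Proof of Theorem 4.3

If $c=0$, the output is maximally mixed and $S\asymp D\asymp d_a$. So assume $c>0$.

**Lemma B.3.** For every $t>0$ there is an operator $F_t$, either zero or an average of conjugates $(g\otimes1)F(g\otimes1)^{-1}$, such that

$$\|F_t\|\lesssim t,\qquad |\langle\psi,(F-F_t)\psi'\rangle|\lesssim\sigma^{-1}t^{-1/2}\|\psi\|_1\|\psi'\|_1.$$

*Proof.* Put $R=t\kappa$. By Theorem 4.2 and (3), $f_K^2\lesssim\sigma^{-2}\kappa/(K+1)$. If $R\le1$, take $F_t=0$ and apply Lemma 3.1(2).

If $R>1$, take

$$F_t=R^2(R^2+\mathcal L)^{-1}F=\int_0^\infty R^2e^{-R^2s}\,e^{-s\mathcal L}F\,ds.$$

The map $e^{-s\mathcal L}$ averages conjugation by $g\otimes1$ against the heat kernel of $SU(2)$. So $F_t$ has the required form.

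The multipole coefficients of $F-F_t$ are $f_K\,K(K+1)/(R^2+K(K+1))$. Their squares are at most $f_K^2(K+1)/R\lesssim\sigma^{-2}/t$. Lemma 3.1(2) gives the second bound.

Let $J$ maximize $F_t(J)$. By (9), $(\mathcal LF_t)(J)\ge0$, so $F(J)\ge F_t(J)>0$. Both parts of Theorem 4.2 now give

$$d_c\|F_t\|\lesssim d_JF(J)F_t(J)\le\operatorname{Tr}FF_t\lesssim\frac{d_c}\kappa\sum_{K\ge0}\frac{R^2}{R^2+K^2}\lesssim d_c\,t.\qquad∎$$

*Proof of Theorem 4.3.* Let $N$ be the maximum of $\langle\psi,F\psi\rangle$ subject to $\|\psi\|_{6/5}=1$. Let $\psi$ be a maximizer, with Schmidt coefficients $s_1\ge s_2\ge\cdots$.

Let $\psi_i$ be the part of its Schmidt decomposition with indices in $[2^i,2^{i+1})$, and put $\mu_i=2^{5i/6}s_{2^i}$. Then $\sum\mu_i^{6/5}\le2$, so $\sum\mu_i^2\lesssim1$. Also

$$\|\psi_i\|_1\le2^{i/6}\mu_i,\qquad\|\psi_i\|_{6/5}\le\mu_i,\qquad\|\psi_i\|_2\le2^{-i/3}\mu_i.$$

Local unitaries preserve Schmidt coefficients, so $\langle\psi_i,F_t\psi_i\rangle\le N\mu_i^2$. For $i\le j$, Cauchy–Schwarz for the positive operator $F_t$ and Lemma B.3 give

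$$|\langle\psi_i,F\psi_j\rangle|\lesssim\mu_i\mu_j\big(N^{1/2}t^{1/2}2^{-j/3}+\sigma^{-1}t^{-1/2}2^{(i+j)/6}\big).$$

Choose $t$ to make the two terms equal. Then

$$|\langle\psi_i,F\psi_j\rangle|\lesssim N^{1/4}\sigma^{-1/2}\,2^{-|i-j|/12}\mu_i\mu_j.$$

Summing over $i,j$ gives $N\lesssim N^{1/4}\sigma^{-1/2}$, so $N\lesssim\sigma^{-2/3}$.

For a unit vector $w\in V_c$ and any $\phi$,

$$|\langle\iota w,\phi\rangle|^2\le\langle\phi,P_c\phi\rangle\le2N\|\phi\|_{6/5}^2.$$

By duality, $\operatorname{Tr}\Phi(|w\rangle\langle w|)^3=\|\iota w\|_6^6\lesssim\sigma^{-2}$. This trace is also at most $1$, which proves the first bound.

It follows that the largest output eigenvalue is $\lesssim\sigma^{-2/3}=d_c/\Delta^{2/3}$. The partial traces of $P_c$ are $d_c/d_a$ and $d_c/d_b$ times the identity, so that eigenvalue is also at most $\min\{1,d_c/d_a,d_c/d_b\}$. This proves the second bound. Both extend to mixed inputs by convexity. ∎

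### B.3 Proof of Theorem 4.4

Purity is at most $1$, so it suffices to prove the bound with $\sigma$ in place of $S$. If $b=0$, then $\sigma\lesssim1$ and there is nothing to prove. Assume $b>0$.

Identify $V_c^*$ with $V_c$. The isometry $\iota$ becomes an invariant vector in $V_a\otimes V_b\otimes V_c$ of squared norm $d_c$. Tracing out $V_b$ shows that the Choi matrix of $\Phi$ is $(d_c/d_b)P'_b$, where $P'_b$ projects $V_a\otimes V_c$ onto spin $b$.

Let $F'$ be the vector majorant of $P_b'$, with multipole coefficients $f'_K$. Let $\Psi$ be the map with Choi matrix $2(d_c/d_b)F'$. By Theorem 4.2, $\Psi-\Phi$ is completely positive. Hence

$$0\le\Phi^{\otimes n}(\rho)\le\Psi^{\otimes n}(\rho).$$

Under our identification, transposition is an equivariant involution, so it acts by a sign on each multipole. Thus $\Psi(T^c_{Kq})=\eta_KT^a_{Kq}$ with $|\eta_K|=2(d_c/d_b)|f'_K|$, where $\eta_K=0$ for $K>2a$. Since $\Delta$ is symmetric in the three spins, Theorem 4.2 gives

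$$\eta_K^2\lesssim\frac{d_c^2}{(K+1)\Delta}=\frac{\sqrt{d_c}}{(K+1)\sigma}.$$

So $\eta_K^2\le(C_1/\sigma)(1+\beta_K)$ for an absolute $C_1$. Here $\beta_K=\sqrt{d_c}/(K+1)$ if $K+1\le\sqrt{d_c}$, and $\beta_K=0$ otherwise. On $V_c\otimes V_c$, define

$$\Omega=\frac{C_1}\sigma\sum_{K=0}^{2c}(1+\beta_K)\sum_qT^c_{Kq}\otimes T^c_{Kq}.$$

The sum $\sum_{K,q}T^c_{Kq}\otimes T^c_{Kq}$ is the swap operator. By Lemma 3.1(1),

$$\|\Omega\|\le\frac{C_1}\sigma\Big(1+\sum_K\beta_K\frac{2K+1}{d_c}\Big)\le\frac{3C_1}\sigma.$$

Finally, we compare nonnegative terms:

$$\begin{aligned}\operatorname{Tr}\Phi^{\otimes n}(\rho)^2\le\operatorname{Tr}\Psi^{\otimes n}(\rho)^2&=\sum_{K_i,q_i}\Big(\prod_{i=1}^n\eta_{K_i}^2\Big)\Big(\operatorname{Tr}\Big[\rho\bigotimes_{i=1}^nT^c_{K_iq_i}\Big]\Big)^2\\&\le\operatorname{Tr}\big[(\rho\otimes\rho)\,\Omega^{\otimes n}\big]\le(3C_1/\sigma)^n.\qquad∎\end{aligned}$$

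### B.4 Proof of Proposition 5.1

**Part 1.** By (10), the coherent output is a log-concave beta-binomial distribution, with variance

$$V=\frac{zXY(X+Y+z)}{(X+Y)^2(X+Y+1)}.$$

If $z\ge1$, then $V\asymp\sigma^2$. If $z=0$, then $\sigma\lesssim1$. So $1+V\asymp S^2$.

Every integer-valued distribution satisfies $H_1\le\frac12\log(2\pi e(V+\frac1{12}))$. A log-concave one has largest probability $\lesssim(1+V)^{-1/2}$ (Bobkov et al., 2022). Since $H_\infty\le H_p\le H_1$, part 1 follows.

**Part 2.** Assume $a\ge b$. Let $\varepsilon>0$ be a small absolute constant, to be fixed in Case 3.

A single output eigenvalue $\gtrsim S^{-2/3}$ is enough to prove the claim. Indeed, Theorem 4.3 and $\theta\le S^{-2/3}$ then give $\theta\asymp S^{-2/3}$.

**Case 1: $\sigma\le1/\varepsilon$.** By part 1, the coherent output has an eigenvalue $\gtrsim1$.

**Case 2: $Z\ge\varepsilon XY$.** By (4),

$$D\asymp Z,\qquad \theta\asymp Y/Z,\qquad S\asymp Z\sqrt X/Y.$$

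Thus $S^{-2}\theta^{-3}\asymp Z/(XY)$.

Take the input $|c,a-b\rangle$. The numbers (11) are output eigenvalues. Consider the integers $0\le k\le z/(4XY)$, of which there are at least $Z/(4XY)$. For these, $t_{i+1}\le t_i/3$, so the alternating sum is at least $2/3$. The reciprocal of the two products in (11) is at most

$$\exp\frac{k(x+y)+xy}{z-k+1}\lesssim1.$$

Each of these eigenvalues is therefore $\gtrsim d_c/Z\asymp\theta$.

**Case 3: $\sigma>1/\varepsilon$ and $Z<\varepsilon XY$.** In this case $o(\cdot)$ refers to $\varepsilon\to0$, uniformly in the spins, and implied constants do not depend on $\varepsilon$.

*Step 1: scales.* Put $\ell=\sigma^{2/3}$. Let $\omega$ be the least even integer at least $d_c\ell/d_a$. From (4):

- If $Z\ge Y$, then $\ell^3\asymp XZ^2/Y^2<\varepsilon^2W^3$ and $(d_c\ell/d_a)^3\asymp XY/Z>1/\varepsilon$.
- If $Z<Y$, then $\ell^3\asymp XZ/Y\le W$ and $d_c\ell/d_a\asymp\ell>\varepsilon^{-2/3}$.

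In both situations $\ell=o(W)$, $\omega\to\infty$ and $\omega\asymp d_c\ell/d_a$.

Define the real number $m$ so that $am$ is the eigenvalue of $\mathbf A\cdot\mathbf B$ on spin $c$. That is, $2am=c(c+1)-a(a+1)-b(b+1)$. Then

$$b-m=\frac{z(a+b+c+1)}{2a}\asymp Z,\qquad b+m=\frac{xy-z}{2a}\asymp\frac{Xd_c}{d_a}.$$

Hence $\omega=o(b-|m|)$, and in particular $\omega=o(a)$. The number $r=\sqrt{b^2-m^2}$ satisfies $r\asymp\Delta/d_a$. Consequently

$$r^2\asymp a\omega^3,\qquad\kappa\omega/r\asymp\ell.\tag{14}$$

*Step 2: two squeezed states.* Put $\alpha_k=\sqrt{k(d_a-k)}$. Define $\xi_0=1$ and $\xi_{k+2}=-\xi_k\alpha_{k+1}/\alpha_{k+2}$ for even $k<\omega$. Since $\omega=o(a)$, the values $|\xi_k|$ decrease. Let

$$\tilde u=\sum_{k\le\omega,\ k\text{ even}}(1-k/\omega)\,\xi_k\,|a,a-k\rangle.$$

Then $\|\tilde u\|^2\asymp\sum\xi_k^2$. The nonzero coefficients of $A_1\tilde u$ are $\alpha_{k+1}\xi_k/\omega$, for even $k<\omega$. Also $\alpha_k^2\lesssim a\omega$ for $k\le\omega$. The normalized vector $u$ therefore satisfies

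$$\|A_1u\|\lesssim\sqrt{a/\omega},\qquad\|A_2u\|\lesssim\sqrt{a\omega},\qquad\|(A_3-a)u\|\le\omega.\tag{15}$$

Next let $\tilde v=\sum_\mu(1-|\mu-m|/\omega)_+\,|b,\mu\rangle$. Its squared norm is $\asymp\omega$, and adjacent coefficients differ by at most $1/\omega$. For $|\mu-m|\le\omega+2$, the ladder coefficients $\sqrt{(b-\mu)(b+\mu+1)}$ equal $(1+o(1))r$. Adjacent ones differ by $O(r/(b-|m|))=O(r/\omega)$. The normalized vector $v$ therefore satisfies

$$\|(B_1-r)v\|=o(r),\qquad\|B_2v\|\lesssim r/\omega,\qquad\|(B_3-m)v\|\le\omega.\tag{16}$$

*Step 3: crossing spin $c$.* Let $\psi_s=u\otimes e^{isB_2}v$. We have

$$e^{-isB_2}(\mathbf A\cdot\mathbf B)e^{isB_2}=A_2B_2+\cos s\,(A_3B_3+A_1B_1)+\sin s\,(A_3B_1-A_1B_3).$$

By (14)–(16), each of $A_1B_1$, $A_2B_2$ and $A_3B_3-am$ sends $u\otimes v$ to a vector of norm $O(a\omega)$.

Fix $M>0$ and put $s_0=M\omega/r\asymp M(a\omega)^{-1/2}=o(1)$. At $s=\pm s_0$, both $(1-\cos s)\,a|m|$ and $|\sin s|\,\|A_1B_3(u\otimes v)\|$ are $O((M+M^2)b/\omega)=o(a\omega)$. Also $\|(A_3B_1-ar)(u\otimes v)\|=o(ar)$. Hence

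$$\|(\mathbf A\cdot\mathbf B-am\mp Ma\omega)\,\psi_{\pm s_0}\|\le(C_2+o(1))\,a\omega,$$

where $C_2$ is absolute and independent of $M$. Take $M=4(C_2+1)$. Then fix $\varepsilon$ small enough that the estimates above hold and this $o(1)$ is at most $1$.

Let $\Pi=\sum_{J\le c}P_J$, the spectral projection for $\mathbf A\cdot\mathbf B\le am$. By Chebyshev's inequality, $\langle\psi_s,\Pi\psi_s\rangle$ is at least $15/16$ at $s=-s_0$ and at most $1/16$ at $s=s_0$.

*Step 4: the rate of crossing.* The off-diagonal blocks of $B_i$ are those of $-A_i$. By Schur's lemma, (7) and Lemma B.2(1),

$$\sum_iP_cB_iP_{c+1}B_iP_c=\frac{w_{c+1}}{2d_c}P_c\le\frac{\kappa^2}4P_c.$$

Only the blocks between $c$ and $c+1$ contribute to $[B_2,\Pi]$. Therefore

$$\Big|\frac d{ds}\langle\psi_s,\Pi\psi_s\rangle\Big|\le\kappa\,\|P_c\psi_s\|\,\|P_{c+1}\psi_s\|.$$

By (14), $\kappa s_0\asymp\ell$. So some $s\in[-s_0,s_0]$ has $\|P_c\psi_s\|\,\|P_{c+1}\psi_s\|\gtrsim1/\ell$.

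Since $Z\ge2$, the triple $(a,b,c+1)$ is admissible and has a comparable value of $\sigma$. As $\psi_s$ is a unit product vector, Theorem 4.3 for that triple gives $\|P_{c+1}\psi_s\|^2\lesssim1/\ell$. Thus $\|P_c\psi_s\|^2\gtrsim1/\ell$.

The unit vector $P_c\psi_s/\|P_c\psi_s\|$ lies in $\iota(V_c)$ and has overlap $\|P_c\psi_s\|$ with a unit product vector. The corresponding output therefore has an eigenvalue $\gtrsim1/\ell=S^{-2/3}$. ∎
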